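# Offset-dependent strong exponential stability of switched impulsive systems: linear programming conditions and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider switched impulsive systems with finitely many modes, known growth rates of Lyapunov-like functions, and average dwell-time and activation-time constraints. Each constraint has a slope and an offset. The explicit decay rates of Vallarella, Mancilla-Aguilar and Haimovich (2023) do not use the offsets. We give a sequence of linear programs, indexed by a mode sequence length, that do use them and that yield strong exponential stability bounds. The first program contains their main theorem, and can prove stability when no offset-independent condition can. We also prove a converse, assuming that every mode can occur and that no constraint counts events with both signs. The computed rates converge to the best rate that the Lyapunov data guarantee under arbitrarily small enlargements of the offsets. For rational slopes, we compute an overshoot that is optimal up to an explicit enlargement of the offsets and a factor close to one. Finally, stability is undecidable already for scalar linear systems with three activation-time constraints, and the required sequence length has no computable bound.

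## 1. Introduction

The state of a switched impulsive system follows one of several flows and is reset at isolated instants. The system is called strongly stable when its state bound decreases both with elapsed time and with the number of resets. Decrease with time alone does not give robustness to inputs (Haimovich and Mancilla-Aguilar, 2020). The overshoot and decay rate of a strong exponential bound determine explicit margins for admissible perturbations (Mancilla-Aguilar and Haimovich, 2022), so their values matter.

A standard way to obtain these constants combines multiple Lyapunov functions with timing constraints. These include average dwell time (Hespanha and Morse, 1999), its reverse and mode-dependent forms (Hespanha et al., 2008; Zhao et al., 2012), and bounds on activation times (Zhai et al., 2001; Müller and Liberzon, 2012). Vallarella, Mancilla-Aguilar and Haimovich (2023), cited below as VMH, combine all of these with a graph of allowed transitions. Theirs is the work closest to ours.

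Every such constraint has a slope, such as the inverse of an average dwell time, and an offset, such as a chatter bound. In the explicit criteria of VMH the offsets affect only the overshoot. The same holds for the dwell- and leave-time conditions of Ahmed et al. (2024). The conditions of Kundu and Chatterjee (2015) and Hafstein and Tanwani (2023) do not involve offsets either. Della Rossa and Tanwani (2024) show by example that the chatter bound can decide stability, but their converse theorem concerns a property that covers all chatter bounds at once. Other recent converse theorems provide Lyapunov functions for a fixed signal (Ahmed et al., 2024) or for linear impulsive systems (Briat et al., 2026). To our knowledge, the best bound that follows from given Lyapunov data, slopes and offsets has not been determined.

In this paper we study that problem and obtain the following results.

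- Theorem 3.3 gives strong stability bounds from a linear program. The constant weights of VMH are replaced by weights that vary along the mode sequence, and each increase of a weight is charged in proportion to the offset.
- Theorem 3.7 is a converse, valid when every mode can occur and no constraint counts events with both signs. If the data guarantee a rate for some enlargement of the offsets, however small, then every smaller rate is certified by one of the programs.
- Theorem 3.9 gives two-sided estimates for the best overshoot when the slopes are rational.
- Theorem 3.11 shows that no algorithm decides stability on all instances.

For the first example of VMH, the first program raises the rate from $0.3004$ to $0.433$ and lowers the overshoot from $682.9$ to $206$. The best rate that follows from the same data is at most $0.434$, and no offset-independent condition can exceed $0.344$.

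Several tools are borrowed. Certificates indexed by past and future modes are familiar in discrete time; see Della Rossa and Jungers (2023) and the references there. Linear programming over durations is used for constant-rate multi-mode systems by Alur et al. (2012) and Mousa et al. (2017), and the former also prove undecidability for models with guards. The queue description of the constraints is that of Cruz (1991), and our rounding resembles that of Sager et al. (2012). Reducing the immortality problem to a stability problem is an idea of Blondel et al. (2001).

Section 2 describes the setting. Section 3 contains the results, Section 4 the examples and Section 5 the conclusions. Three lemmas are proved in the appendix.

## 2. Preliminaries

We use the model and the Lyapunov assumption of VMH.

### 2.1. Notation

Vector inequalities and the positive part $[v]_+=\max\{v,0\}$ are componentwise. The vector of ones is $\mathbf 1$, and $v\cdot w$ is the scalar product. Left limits are written $h(t^-)$. We set $s/\infty=0$.

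### 2.2. Switched impulsive systems

Let $\mathcal I=\{1,\dots,N\}$ be the set of modes and $\mathcal J\subset\mathcal I\times\mathcal I$ the set of allowed transitions. A loop $(i,i)$ represents an impulse without switching. We assume that each mode has an incoming and an outgoing transition. This is automatic in VMH, where $\mathcal J$ contains all loops.

A *signal* is a pair $(\nu,\mu)$. Here $\nu:\mathbb R_{\ge0}\to\mathcal I$ is right-continuous and piecewise constant, and $\mu$ is a set of nonswitching impulse times. The set $\sigma\subset\mathbb R_{>0}$ of *events* consists of $\mu$ and the discontinuities of $\nu$. It has no finite accumulation point, and $(\nu(\tau^-),\nu(\tau))\in\mathcal J$ for all $\tau\in\sigma$. The system is

$$\dot x(t)=f_{\nu(t)}(x(t))\quad(t\notin\sigma),\qquad x(t)=g_{\nu(t^-),\nu(t)}(x(t^-))\quad(t\in\sigma),\tag{1}$$

with $f_i$ locally Lipschitz and $f_i(0)=g_{i,j}(0)=0$. Solutions start by flowing.

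On $(t_0,t]$, let $t_a(i,t,t_0)$ be the time spent in mode $i$. Let $n(t,t_0)$, $n_\nu(t,t_0)$ and $n(i,t,t_0)$ count, respectively, all events, the switchings, and the nonswitching impulses in mode $i$.

### 2.3. Stability definitions

**Definition 2.1.** System (1) is *strongly globally uniformly exponentially stable* (S-GUES) on a set $\Lambda$ of signals, with overshoot $K>0$ and rate $\lambda>0$, if for all signals in $\Lambda$ all solutions satisfy

$$|x(t)|\le K|x(t_0)|e^{-\lambda(t-t_0+n(t,t_0))}\qquad\forall t\ge t_0\ge0 .$$

### 2.4. Bounds on state trajectories

The *Lyapunov data* are an integer $m\ge2$ and numbers $0<\underline K_i\le\bar K_i$, $\bar\lambda(i)\in\mathbb R$ and $\bar r(i,j)>0$.

**Assumption 2.2.** There are continuously differentiable functions $V_i$ such that, for all $\xi$, $i\in\mathcal I$ and $(i,j)\in\mathcal J$,

$$\underline K_i|\xi|^m\le V_i(\xi)\le\bar K_i|\xi|^m,\qquad \nabla V_i(\xi)f_i(\xi)\le\bar\lambda(i)V_i(\xi),\qquad V_j(g_{i,j}(\xi))\le\bar r(i,j)V_i(\xi).$$

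Taking $m\ge2$ loses nothing, since for $m=1$ no such $V_i$ is differentiable at the origin.

**Definition 2.3.** A pair $(K,\lambda)$ is *guaranteed* on $\Lambda$ if every system satisfying Assumption 2.2 with the given data is S-GUES on $\Lambda$ with these constants. A rate is guaranteed if it belongs to such a pair.

For $\lambda_0\ge0$, define the *gain* on $[t_0,t]$ and its worst value by

$$G_{\lambda_0}(t,t_0)=\sum_{i}(\bar\lambda(i)+\lambda_0)\,t_a(i,t,t_0)+\sum_{\tau\in\sigma\cap(t_0,t]}\big(\ln\bar r(\nu(\tau^-),\nu(\tau))+\lambda_0\big),$$

$$C(\lambda_0,\Lambda)=\sup\Big\{\ln\frac{\bar K_{\nu(t_0)}}{\underline K_{\nu(t)}}+G_{\lambda_0}(t,t_0):\ (\nu,\mu)\in\Lambda,\ t\ge t_0\ge0\Big\}.$$

The sufficiency part of the next lemma is essentially Lemma 2.5 of VMH. The proof is in Appendix A.

**Lemma 2.4.** *Let $\lambda_0>0$. The pair $(K,\lambda_0/m)$ is guaranteed on $\Lambda$ if and only if $m\ln K\ge C(\lambda_0,\Lambda)$. The rate $\lambda_0/m$ is guaranteed if and only if the scalar system*

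$$f_i(x)=\bar\lambda(i)x/m,\qquad g_{i,j}(x)=\bar r(i,j)^{1/m}x\tag{2}$$

*is S-GUES on $\Lambda$ with that rate.*

## 3. Main results

We first write all timing constraints in one form. We then give the sufficient condition and its converse, and finally treat the overshoot and the limits of computation.

### 3.1. Average dwell time and activation time conditions

Fix *slopes* $a(i),b(i,j)\in\mathbb R^p$. For a vector of *offsets* $B\in\mathbb R^p_{\ge0}$, let $\Lambda(B)$ be the set of all signals such that

$$\sum_i a(i)\,t_a(i,t,t_0)+\sum_{\tau\in\sigma\cap(t_0,t]}b(\nu(\tau^-),\nu(\tau))\le B\qquad\forall t\ge t_0\ge0.\tag{3}$$

Each constraint of VMH is one component of (3), as the table shows. The sign $+$ gives the upper bounds and the sign $-$ the lower bounds.

| Constraint | Left side of (3) | Offset |
|---|---|---|
| Impulses in mode $i$ | $\pm\big(n(i,t,t_0)-t_a(i,t,t_0)/T_J^i\big)$ | $\lvert N_0^i\rvert$ |
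| Switchings | $\pm\big(n_\nu(t,t_0)-(t-t_0)/T_S\big)$ | $\lvert N_0\rvert$ |
| Activation of a group $\mathcal I_j$ | $\pm\big(\sum_{i\in\mathcal I_j}t_a(i,t,t_0)-N_a^j(t-t_0)\big)$ | $\lvert T_a^j\rvert$ |

In (3) the groups may overlap, and the direction of a bound need not match the stability of the modes involved.

A *mode sequence* is a walk in the graph $(\mathcal I,\mathcal J)$. A *schedule* is a mode sequence $i_0,i_1,\dots$ with durations $d_0,d_1,\dots\ge0$. Its *increments* are

$$\xi_{2\ell}=d_\ell\,a(i_\ell),\qquad \xi_{2\ell+1}=b(i_\ell,i_{\ell+1}).$$

It is *$B$-feasible* if every sum of consecutive increments is at most $B$. The *$\lambda_0$-gain* of a schedule with $M$ transitions is

$$\sum_{\ell=0}^M(\bar\lambda(i_\ell)+\lambda_0)d_\ell+\sum_{\ell=0}^{M-1}\big(\ln\bar r(i_\ell,i_{\ell+1})+\lambda_0\big).$$

**Lemma 3.1.**

*a) The restriction of a signal in $\Lambda(B)$ to $[t_0,t]$ is a $B$-feasible schedule with gain $G_{\lambda_0}(t,t_0)$.*

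*b) Take an infinite $B$-feasible schedule with $\sum d_\ell=\infty$, or a finite one that remains $B$-feasible as its last duration is prolonged indefinitely. If all durations are positive, it defines a signal in $\Lambda(B)$. In general, given $\varepsilon>0$, the durations $d_\ell+\eta2^{-\ell}$ define a signal in $\Lambda(B+\varepsilon\mathbf 1)$ for all small $\eta>0$.*

*Proof.* Sums of consecutive increments are values or one-sided limits of the left side of (3). This gives a). Between events, that left side is affine in $t_0$ and in $t$. Each component is therefore bounded by zero or by the same component of such a sum, which gives the first claim of b). The perturbation changes each component of these sums by at most $2\eta\max_{i,k}|a_k(i)|$, which gives the second. ∎

### 3.2. Sufficient conditions for S-GUES

Because (3) holds on every interval, it can be applied with a weight that varies in time. For $\theta_0,\dots,\theta_S\in\mathbb R^p_{\ge0}$, put $\theta_{-1}=0$ and

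$$P(\theta)=B\cdot\sum_{s=0}^S[\theta_s-\theta_{s-1}]_+ .$$

**Lemma 3.2.** *If all sums of consecutive terms of $\xi_0,\dots,\xi_S$ are at most $B$, then $\sum_s\theta_s\cdot\xi_s\le P(\theta)$.*

*Proof.* It suffices to treat $p=1$. For $y\ge0$, the set $\{s:\theta_s>y\}$ is a disjoint union of $\#\{s:\theta_{s-1}\le y<\theta_s\}$ intervals. Hence

$$\sum_{s:\,\theta_s>y}\xi_s\le B\,\#\{s:\theta_{s-1}\le y<\theta_s\}.$$

Integrate over $y\ge0$. ∎

Let $W_M$ be the set of mode sequences with $M$ transitions, and fix an integer $L\ge0$. For $u\in W_{2L}$, let $\hat u$ be its central mode. For $w\in W_{2L+1}$, let $\hat w$ be its central transition. Let $w^-$ and $w^+$ be obtained from $w$ by deleting its last and its first mode, respectively.

The unknowns are weights $\theta(u),\theta(w)\in\mathbb R^p_{\ge0}$ and numbers $\varphi(u)$. For all $u\in W_{2L}$ and $w\in W_{2L+1}$, we require

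$$\bar\lambda(\hat u)+\lambda_0\le\theta(u)\cdot a(\hat u),\tag{4}$$

$$\ln\bar r(\hat w)+\lambda_0-\theta(w)\cdot b(\hat w)+B\cdot\big([\theta(w)-\theta(w^-)]_++[\theta(w^+)-\theta(w)]_+\big)\le\varphi(w^-)-\varphi(w^+).\tag{5}$$

With slack variables for the positive parts, maximizing $\lambda_0$ subject to (4)–(5) is a linear program. For $L=0$, $u$ is a mode and $w$ is a transition, so the program has polynomial size.

**Theorem 3.3.** *Suppose that (4)–(5) hold for some $L\ge0$ and $\lambda_0>0$. Then every system satisfying Assumption 2.2 is S-GUES on $\Lambda(B)$ with*

$$\lambda=\frac{\lambda_0}{m},\qquad K^m=\max_{u,v\in W_{2L}}\frac{\bar K_{\hat u}}{\underline K_{\hat v}}\exp\big(B\cdot\theta(u)+\varphi(u)-\varphi(v)\big).\tag{6}$$

*Proof.* Let $(i_\ell,d_\ell)_{\ell=0}^M$ be the schedule on $[t_0,t]$ of a signal in $\Lambda(B)$. Extend its mode sequence by $L$ arbitrary allowed transitions at each end. Put

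$$u_\ell=(i_{\ell-L},\dots,i_{\ell+L}),\quad w_\ell=(i_{\ell-L},\dots,i_{\ell+L+1}),\quad \theta_{2\ell}=\theta(u_\ell),\quad\theta_{2\ell+1}=\theta(w_\ell).$$

Multiply (4) for $u_\ell$ by $d_\ell$ and sum over $0\le\ell\le M$. Add (5) for $w_0,\dots,w_{M-1}$. This gives

$$G_{\lambda_0}(t,t_0)\le\sum_{s=0}^{2M}\theta_s\cdot\xi_s-P(\theta)+B\cdot\theta(u_0)+\varphi(u_0)-\varphi(u_M).$$

By Lemmas 3.1 and 3.2, the first sum is at most $P(\theta)$. Lemma 2.4 now gives (6). ∎

**Remark 3.4.** Theorem 3.3 of VMH is a special case with $L=0$ and constant weights. Let $R(\ell)$ be the largest product of the $\bar r(i,j)$ along $\ell$ consecutive switchings. Put $R(0)=1$, $\hat R=\max_{j<\ell}R(j)$ and $\gamma=\ell^{-1}\ln R(\ell)$.

That theorem uses the impulse bounds with the sign of $\ln\bar r(i,i)$ and the switching bound with the sign of $\gamma$. It also assumes, for chosen $c_i,c_s\ge0$, that on all intervals

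$$\sum_i\Big(\bar\lambda(i)+\frac{c_i\ln\bar r(i,i)}{T^i_J}+\frac{c_s\gamma}{T_S}+\lambda_0\Big)t_a(i)+\sum_i\big((1-c_i)\ln\bar r(i,i)+\lambda_0\big)n(i)+\big((1-c_s)\gamma+\lambda_0\big)n_\nu\le C_0,\tag{7}$$

where the arguments $(t,t_0)$ are omitted. Its conclusion is S-GUES with rate $\lambda_0/m$ and

$$K^m=\frac{\max_i\bar K_i}{\min_i\underline K_i}\,\hat R\,\exp\Big(C_0+\sum_ic_i|N_0^i\ln\bar r(i,i)|+c_s|N_0\gamma|+\ell[-\gamma]_+\Big).$$

Regard (7) as one more component of (3). Give it weight $1$, give the impulse bounds the weights $c_i|\ln\bar r(i,i)|$, and give the switching bound the weight $c_s|\gamma|$. Then (4) is an equality, and so is (5) on loops. On switchings, (5) reads $\ln\bar r(i,j)-\gamma\le\varphi(i)-\varphi(j)$.

The last inequality holds if $\varphi(i)$ is the supremum of $\sum(\ln\bar r-\gamma)$ over switching sequences starting at $i$, the empty one included. Cutting such sequences into blocks of $\ell$ switchings gives $0\le\varphi\le\ln\hat R+\ell[-\gamma]_+$. Thus (6) gives the same rate and an overshoot that is no larger.

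The explicit criteria of VMH, their Theorems 3.10 and 3.11, verify (7) by adding the activation bounds with constant weights. With constant weights $B$ disappears from (5), which is why those rates do not depend on the offsets.

### 3.3. Reaching the best rate by increasing the mode sequence length

The converse uses the following assumption. Item a) holds for all the constraints in the table. Item b) excludes modes that never occur.

**Assumption 3.5.** a) No component $b_k$ takes both positive and negative values on $\mathcal J$. b) Each mode is active at some time for some signal in $\Lambda(B)$.

Define $D=\max\{B_k/|a_k(i)|:a_k(i)\ne0\}$, with $D=0$ if all $a(i)$ vanish. The next lemma builds a solution of (4)–(5) from a bound on schedules of one fixed length. It is proved in Appendix B.

**Lemma 3.6.** *Let $\lambda_0>0$, $L\ge0$ and $\bar\omega=\lambda_0+\max_{\mathcal J}\ln\bar r$. Suppose that*

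*i) $\bar\lambda(i)+\lambda_0\le0$ whenever $a(i)\le0$, and*

*ii) every $B$-feasible schedule with $L$ transitions and durations at most $D$ has $\lambda_0$-gain at most $-\bar\omega$.*

*Then (4)–(5) have a solution for this $L$ and $\lambda_0$.*

**Theorem 3.7.** *Let Assumption 3.5 hold. Suppose that the rate $\lambda_1/m$ is guaranteed on $\Lambda(B+\varepsilon\mathbf 1)$ for some $\varepsilon>0$. Then, for each $\lambda_0\in(0,\lambda_1)$, there is $L$ for which (4)–(5), with offsets $B$, have a solution.*

*Proof.* By Lemma 2.4, $G_{\lambda_1}$ is bounded above, uniformly over $\Lambda(B+\varepsilon\mathbf 1)$. If $a(i)\le0$, the signal that stays in mode $i$ without events belongs to $\Lambda(B)$. Hence $\bar\lambda(i)+\lambda_1\le0$, and condition i) of Lemma 3.6 holds. Suppose, for a contradiction, that ii) fails for every $L$.

*Step 1: an infinite schedule with growing gain.* Put $\delta=(\lambda_1-\lambda_0)/2$. For each $L$, take a schedule violating ii) and set

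$$z_\ell=(\bar\lambda(i_\ell)+\lambda_1)d_\ell+\ln\bar r(i_\ell,i_{\ell+1})+\lambda_1-\delta,\qquad 0\le\ell<L.$$

There is $c>0$, independent of $L$, such that $|z_\ell|\le c$ and $\sum_{\ell<L}z_\ell\ge\delta L-c$. Delete an initial segment, possibly empty, on which the sum of the $z_\ell$ is minimal. In the remainder all initial sums are nonnegative, and the total is still at least $\delta L-c$. The remainder thus has at least $\delta L/c-1$ transitions.

Modes and durations range over compact sets. A diagonal subsequence of the remainders therefore converges to an infinite $B$-feasible schedule such that

$$\sum_{\ell<M}\Big((\bar\lambda(i_\ell)+\lambda_1)d_\ell+\ln\bar r(i_\ell,i_{\ell+1})+\lambda_1\Big)\ge\delta M\qquad\forall M.\tag{8}$$

*Step 2: the case $\sum d_\ell=\infty$.* Lemma 3.1 b) turns this schedule into a signal in $\Lambda(B+\varepsilon\mathbf 1)$, changing the sums in (8) by a bounded amount. Then $G_{\lambda_1}$ is unbounded, a contradiction.

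*Step 3: the case $\sum d_\ell<\infty$.* If $b_k\ge0$, feasibility gives $\sum_\ell b_k(i_\ell,i_{\ell+1})<\infty$. By Assumption 3.5 a) and the finiteness of $\mathcal J$, all transitions after some index satisfy $b\le0$. By (8), the partial sums of $\ln\bar r+\lambda_1$ along this tail tend to infinity. Every finite walk splits into simple cycles and a path with fewer than $N$ transitions. Hence there is a cycle whose transitions satisfy $b\le0$ and on which $\ln\bar r+\lambda_1$ has a positive sum $\omega$.

By Assumption 3.5 b), some signal in $\Lambda(B)$ is in a mode of this cycle at a time $s>0$ that is not an event. Delay everything after $s$ by $\eta$, and fill the gap with $M$ turns of the cycle. The inserted transitions have $b\le0$, so the new signal belongs to $\Lambda(B+\varepsilon\mathbf 1)$ whenever $\eta\max_{i,k}|a_k(i)|\le\varepsilon$. Its gain over the gap is at least $M\omega-\eta\max_i|\bar\lambda(i)+\lambda_1|$. Since $M$ is arbitrary, this is again a contradiction.

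Thus ii) holds for some $L$, and Lemma 3.6 applies. ∎

Let $\lambda^{(L)}(B)$ be the supremum of the rates given by Theorem 3.3 with length $L$. Let $\lambda^*(B)$ be the supremum of the rates guaranteed on $\Lambda(B)$. Either quantity is zero if there is no such rate.

**Corollary 3.8.** *Under Assumption 3.5, $\lambda^{(L)}(B)$ is nondecreasing in $L$ and*

$$\lim_{L\to\infty}\lambda^{(L)}(B)=\lim_{\varepsilon\downarrow0}\lambda^*(B+\varepsilon\mathbf 1).\tag{9}$$

*In particular, (4)–(5) are solvable for some $L$ and $\lambda_0>0$ if and only if the data guarantee S-GUES on $\Lambda(B+\varepsilon\mathbf 1)$ for some $\varepsilon>0$. Moreover, $\lim_L\lambda^{(L)}(B+s\mathbf 1)=\lambda^*(B+s\mathbf 1)$ for all but countably many $s\ge0$.*

*Proof.* A solution for $L$ gives one for $L+1$ by ignoring the outermost modes. Theorem 3.7 gives "$\ge$" in (9). A solution for $(B,\lambda_0)$ is also a solution for $(B+\varepsilon\mathbf 1,\lambda_0-c\varepsilon)$, where $c$ depends only on its weights. Theorem 3.3 then gives "$\le$". Finally, Assumption 3.5 persists when $B$ grows, and the monotone function $s\mapsto\lambda^*(B+s\mathbf 1)$ has at most countably many discontinuities. ∎

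No enlargement is needed if $\mathcal J$ has no loops and (3) includes an upper switching bound with $N_0<2$ and $T_S<\infty$. The schedule of Step 1 then has $d_\ell\ge(2-N_0)T_S$ for $\ell\ge1$. Its tail is already a signal in $\Lambda(B)$, so Theorem 3.7 holds with $\varepsilon=0$.

### 3.4. Computing the overshoot

The overshoot in (6) need not be the least one for its rate. For rational slopes, a second construction estimates the least overshoot from both sides.

Suppose that $Qa(i)$ and $Qb(i,j)$ are integer vectors for some positive integer $Q$. Let $1/h$ be a positive integer and put $A=\max_k\sum_i|a_k(i)|$. Consider the finite graph whose nodes are the pairs $(i,q)$ with $q\in(h/Q)\mathbb Z^p$ and $0\le q\le B+Ah\mathbf 1$. It has the following arcs whenever the target is a node:

- flow arcs $(i,q)\to(i,[q+ha(i)]_+)$, of weight $h(\bar\lambda(i)+\lambda_0)$;
- jump arcs $(i,q)\to(j,[q+b(i,j)]_+)$ for $(i,j)\in\mathcal J$, of weight $\ln\bar r(i,j)+\lambda_0$.

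Call a node *live* if it starts a walk with infinitely many flow arcs. For each finite walk through live nodes from $(i,q)$ to $(j,q')$, add $\ln(\bar K_i/\underline K_j)$ to its weight. Let $C_h(\lambda_0)$ be the supremum of these numbers, walks without arcs included. The Bellman–Ford algorithm computes it or detects that it is infinite. The graph has at most $N\prod_k(1+QA+QB_k/h)$ nodes.

**Theorem 3.9.** *Let the slopes be rational, and put $E=\sum_i[\bar\lambda(i)+\lambda_0]_+$. For every $\lambda_0>0$ and every $\varepsilon>Ah$,*

$$C(\lambda_0,\Lambda(B))-hE\ \le\ C_h(\lambda_0)\ \le\ C(\lambda_0,\Lambda(B+\varepsilon\mathbf 1)).\tag{10}$$

*Hence, if $C_h(\lambda_0)$ is finite, the overshoot $K=e^{(C_h(\lambda_0)+hE)/m}$ is guaranteed on $\Lambda(B)$ with rate $\lambda_0/m$. No overshoot below $Ke^{-hE/m}$ is guaranteed on $\Lambda(B+\varepsilon\mathbf 1)$ with that rate.*

*Proof.* Fix a signal in $\Lambda(B)$ and $t_0\ge0$. Record a flow step in mode $i$ whenever $t_a(i,\cdot,t_0)$ first reaches a positive multiple of $h$. Record a jump step at each event after $t_0$. List the steps chronologically, with the flow step first in a tie.

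A block of consecutive steps corresponds to a time interval with exactly the same events. For each mode, $h$ times the number of its flow steps in the block differs by less than $h$ from its activation time on that interval. The increments $ha(i)$ and $b(i,j)$ of the block therefore sum to at most $B+Ah\mathbf 1$.

Start at $(\nu(t_0),0)$ and update $q$ along these steps. Each component of $q$ equals the largest sum of that component over a final block of steps, the empty block included. So the steps form a walk in the graph. It has infinitely many flow arcs, and hence all its nodes are live. The part recorded up to time $t$ ends in mode $\nu(t)$, and its weight is at least $G_{\lambda_0}(t,t_0)-hE$. This proves the first inequality.

Conversely, extend a finite walk through live nodes to a walk with infinitely many flow arcs. Along each arc, the change of $q$ is at least the increment. All consecutive sums of increments are thus at most $B+Ah\mathbf 1$. Merge adjacent flow arcs and apply Lemma 3.1 b). This gives signals in $\Lambda(B+\varepsilon\mathbf 1)$. Each has an initial interval with the same end modes as the finite walk, and the gain on that interval tends to the weight of the walk as $\eta\to0$. This proves the second inequality. The last statements follow from Lemma 2.4. ∎

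### 3.5. The sequence length cannot be bounded in advance

The converse does not specify $L$. The next lemma, proved in Appendix C, shows that this is unavoidable. A Turing machine is *immortal* if it runs forever from some state and some tape content, where infinitely many cells may be nonblank.

**Lemma 3.10.** *There is an algorithm that, given a Turing machine, either correctly declares it not immortal or constructs an instance with the following properties.*

*a) All of $\bar\lambda$, $\ln\bar r$, $a$ and $B$ are rational, and $\mathcal J$ has no loops. The constraints are three upper activation-time bounds on disjoint groups of modes with $\bar\lambda>0$.*

*b) If the machine is immortal, (2) is not S-GUES on $\Lambda(B)$.*

*c) Otherwise, (4)–(5) are solvable for some $L$ and $\lambda_0>0$.*

**Theorem 3.11.** *For instances as in Lemma 3.10 a), it is undecidable whether the scalar system (2) is S-GUES on $\Lambda(B)$. Moreover, no computable function of the instance bounds the least $L$ for which (4)–(5) are solvable with some $\lambda_0>0$, when such an $L$ exists.*

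*Proof.* Immortality of one-tape Turing machines is undecidable (Hooper, 1966). By Lemma 3.10 and Theorem 3.3, on the constructed instances both S-GUES and solvability for some $L$ are equivalent to the machine not being immortal. This proves the first claim. For fixed $L$, solvability is a rational linear programming problem, so a computable bound on $L$ would decide immortality. ∎

## 4. Examples

Both examples use $L=0$ and $\theta(i,j)=\theta(j)$.

### 4.1. Stability decided by the offset

Take $\mathcal J=\{(1,2),(2,1)\}$, $\bar\lambda(1)=-\lambda_s<0$, $\bar\lambda(2)=\lambda_u>0$ and $\bar r(1,2)\bar r(2,1)=e^{-c}$ with $c>0$. The only constraint is

$$t_a(2,t,t_0)\le T+\rho(t-t_0),\qquad T>0,\quad 0<\rho<1.$$

Put $\Pi=T/(\rho(1-\rho))$, and suppose that $\Delta=\rho\lambda_u-(1-\rho)\lambda_s>0$. For $0<\lambda_0\le\lambda_s$, the weights

$$\theta(1)=\frac{\lambda_s-\lambda_0}{\rho},\qquad\theta(2)=\frac{\lambda_u+\lambda_0}{1-\rho}$$

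satisfy (4). With them, (5) is solvable exactly when $2\lambda_0+\Pi(\Delta+\lambda_0)\le c$.

Both restrictions on $\lambda_0$ are necessary. For the first, stay in mode 1. For the second, alternate durations $(1-\rho)\Pi$ in mode 1 and $\rho\Pi$ in mode 2. Hence S-GUES is guaranteed if and only if $\Pi\Delta<c$, and then

$$\lambda^{(0)}=\lambda^*=\frac1m\min\Big\{\lambda_s,\ \frac{c-\Pi\Delta}{2+\Pi}\Big\}.$$

Stability fails for large $T$. A condition on the data that ignores $T$ therefore cannot prove it for any $T$.

Offsets also help when the jumps do not contract. Let instead $\bar r(1,2)=\bar r(2,1)=r\ge1$, drop the sign condition on $\Delta$, and add an upper switching bound with average dwell time $T_S$. Give that bound the constant weight $T_S(\lambda_s-\lambda_0)$. Give the activation bound weight $0$ in mode 1 and $(\lambda_u+\lambda_s)/(1-\rho)$ in mode 2. Theorem 3.3 gives S-GUES whenever

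$$\ln r+\rho(\lambda_u+\lambda_s)\,\Pi/2<\lambda_sT_S .$$

The classical condition has $T_S$ in place of $\Pi/2$, and is more restrictive whenever $\Pi<2T_S$.

### 4.2. The example of VMH with an unstable subsystem

We take the Lyapunov data as printed in Section 4.1 of VMH. They are $m=2$, $\underline K_1=1.0111$, $\bar K_1=1.0122$, $\underline K_2=\bar K_2=1$ and

$$\bar\lambda(1)=-0.5955,\qquad\bar\lambda(2)=8.8284,\qquad\bar r=\begin{bmatrix}0.0121&1.5701\\0.0122&1.5876\end{bmatrix}.$$

Their bound $(K,\lambda)=(682.9,\,0.3004)$ uses the four constraints

$$\frac{t_a(1)}{0.085}-n(1)\le1,\quad n(2)-\frac{t_a(2)}{0.024}\le1,\quad\frac{t-t_0}{0.1}-n_\nu\le1,\quad t_a(2)-0.56(t-t_0)\le0.03 .$$

They also list an upper switching bound. It plays no part in that estimate, and we omit it.

Substitution shows that (4)–(5) hold with $\lambda_0=0.866$, $\varphi(1)=3.54$, $\varphi(2)=0$ and

$$\theta(1)=(3.548,\ 1.329,\ 0,\ 74),\qquad\theta(2)=(3.548,\ 1.329,\ 0,\ 148).$$

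Then (6) gives $\lambda=0.433$ and $K=(1.0122\,e^{10.637})^{1/2}<206$.

For upper bounds on the rate, alternate durations $d_1$ and $d_2$ in the two modes. Place impulses every $0.085$ and $0.024$ units of activation time, respectively, with phases that avoid the switchings. Boundedness of the gain requires, with coefficients rounded,

$$2\lambda\le\frac{52.5314\,d_1-28.0877\,d_2+3.9552}{12.7647\,d_1+42.6667\,d_2+2}.$$

The choice $(d_1,d_2)=(3/56,\,3/44)$ satisfies the four constraints and gives $\lambda^*\le0.434$. The choice $(0.088,\,0.112)$ satisfies them once the last two offsets are raised to $2$ and $0.05$. It shows that no rate above $0.344$ is guaranteed independently of the offsets.

## 5. Conclusions

Weights that vary along the mode sequence let the offsets of the timing constraints improve the decay rate. The resulting linear programs contain the main theorem of VMH. Under Assumption 3.5, they approach the best rate that the Lyapunov data guarantee under arbitrarily small enlargements of the offsets. For rational slopes the overshoot can be estimated from both sides, while exact stability is undecidable. These optimality statements concern the given Lyapunov data, and a particular system may admit better functions $V_i$. Choosing those functions together with the weights is a natural next step.

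## Appendix A. Proof of Lemma 2.4

Integrating the inequalities of Assumption 2.2 gives $V_{\nu(t)}(x(t))\le e^{G_0(t,t_0)}V_{\nu(t_0)}(x(t_0))$. Solutions are therefore global, and

$$|x(t)|^m\le\frac{\bar K_{\nu(t_0)}}{\underline K_{\nu(t)}}\,e^{G_0(t,t_0)}|x(t_0)|^m.\tag{11}$$

Since $G_{\lambda_0}=G_0+\lambda_0(t-t_0+n(t,t_0))$, the condition on $K$ is sufficient.

For necessity, fix a signal and $t>t_0$. In $\mathbb R^2$, let $D_i=\operatorname{diag}(\bar K_i^{1/m},\underline K_i^{1/m})$ and $V_i(x)=|D_ix|^m$. Let $\Omega$ be skew-symmetric, with $e^{\Omega(t-t_0)}$ a rotation by $\pi/2$. The maps

$$f_i(x)=D_i^{-1}\big(\tfrac{\bar\lambda(i)}mI+\Omega\big)D_ix,\qquad g_{i,j}(x)=\bar r(i,j)^{1/m}D_j^{-1}D_ix$$

satisfy Assumption 2.2 and give equality in (11) for $x(t_0)=(1,0)$. The case $t=t_0$ follows by right-continuity.

Finally, solutions of (2) satisfy $|x(t)|^m=e^{G_0(t,t_0)}|x(t_0)|^m$. So (2) has rate $\lambda_0/m$ exactly when $C(\lambda_0,\Lambda)<\infty$. ∎

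## Appendix B. Proof of Lemma 3.6

*Step 1: removing the bound on durations.* Suppose that a $B$-feasible schedule has $d_\ell>D$. Then $a(i_\ell)\le0$, so by i) replacing $d_\ell$ with $D$ does not lower the gain. It also preserves feasibility. Indeed, if $a_k(i_\ell)<0$, the $k$th component of the new increment is at most $-B_k$, while consecutive sums on either side of it are at most $B_k$. Thus ii) holds for all durations.

*Step 2: weights on one block.* Fix $v=(i_0,\dots,i_L)\in W_L$. Maximizing the gain over $B$-feasible durations is a linear program. It has one vector constraint for each nonempty interval $S\subset\{0,\dots,2L\}$. Introduce dual variables $y_S\in\mathbb R^p_{\ge0}$ and put $\theta^v_s=\sum_{S\ni s}y_S$. The dual program minimizes

$$\sum_{\ell<L}\big(\ln\bar r(i_\ell,i_{\ell+1})+\lambda_0-\theta^v_{2\ell+1}\cdot b(i_\ell,i_{\ell+1})\big)+B\cdot\sum_Sy_S$$

subject to

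$$\bar\lambda(i_\ell)+\lambda_0\le\theta^v_{2\ell}\cdot a(i_\ell),\qquad0\le\ell\le L.\tag{12}$$

The dual is feasible using only the singletons $S=\{2\ell\}$. Indeed, either $a(i_\ell)$ has a positive component, or (12) holds with weight zero by i).

By Step 1, the primal is infeasible or has value at most $-\bar\omega$. In either case, linear programming duality gives a dual feasible point of value at most $-\bar\omega$. Also, $[\theta^v_s-\theta^v_{s-1}]_+$ is at most the sum of the $y_S$ over the intervals that start at $s$. Therefore

$$\sum_{\ell<L}\big(\ln\bar r(i_\ell,i_{\ell+1})+\lambda_0-\theta^v_{2\ell+1}\cdot b(i_\ell,i_{\ell+1})\big)+P(\theta^v)\le-\bar\omega.\tag{13}$$

Fix one such $\theta^v$ for each $v\in W_L$.

*Step 3: averaging over the position of the blocks.* Take a bi-infinite mode sequence and $c\in\{0,\dots,L\}$. Cut the sequence into blocks of $L+1$ modes, starting at the indices congruent to $c$ modulo $L+1$. Put the weights $\theta^v$ on each block $v$, and weight zero on the transitions between blocks. Call the resulting weight sequence $\theta^{(c)}$, and average it over $c$.

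At mode $i_\ell$, the average is a function of $(i_{\ell-L},\dots,i_{\ell+L})$. At the following transition, it is a function of $(i_{\ell-L},\dots,i_{\ell+L+1})$. Neither function depends on $\ell$, so they define $\theta(u)$ and $\theta(w)$. Averaging (12) gives (4).

*Step 4: construction of $\varphi$.* Let $\Gamma(w)$ be the left side of (5). Consider the graph on $W_{2L}$ with an arc from $w^-$ to $w^+$ of weight $\Gamma(w)$ for each $w$. A closed walk with $M$ arcs corresponds to a mode sequence of period $M$.

Evaluate the left side of (5) with $\theta^{(c)}$ in place of the average, and sum over $M(L+1)$ consecutive transitions. By periodicity, this sum consists of $M$ expressions of the form (13) and $M$ terms $\ln\bar r+\lambda_0\le\bar\omega$ from the transitions between blocks. It is therefore nonpositive.

The left side of (5) is convex in the weights, so the sum is also nonpositive for the average. Hence no closed walk has positive weight. Let $\varphi(u)$ be the largest weight of a walk starting at $u$, the empty walk included. It is finite and satisfies $\varphi(w^-)\ge\Gamma(w)+\varphi(w^+)$, which is (5). ∎

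## Appendix C. Proof of Lemma 3.10

Choose an integer $\beta\ge5$ such that the tape alphabet can be identified with a set $\mathcal A\subset\{1,\dots,\beta-1\}$. Put $H=4\beta$.

*Step 1: the data.* Each mode $i$ will have a *type* in $\{0,1,2,3\}$ and a rational vector $\theta(i)\in[1,2]^3$. For $k=1,2,3$, set $a_k(i)=\beta$ if $i$ has type $k$, and $a_k(i)=-1$ otherwise. Set $b=0$ and

$$B=\big((\beta+1)H,\ (\beta+1)H,\ \beta\big),\qquad\bar\lambda(i)=\theta(i)\cdot a(i),\qquad\ln\bar r(i,j)=-B\cdot[\theta(j)-\theta(i)]_+ .$$

Constraint $k$ bounds the activation time of type $k$ by $(B_k+t-t_0)/(\beta+1)$. Modes of nonzero type have $\bar\lambda\ge\beta-4>0$, and modes of type $0$ have $\bar\lambda\le-3$.

An *execution* is a schedule together with vectors $0\le q_\ell\le B$ such that $v_\ell:=q_{\ell+1}-q_\ell-d_\ell a(i_\ell)\ge0$. Its schedule is $B$-feasible. Conversely, a $B$-feasible schedule becomes an execution with $q_0=0$ and $q_{\ell+1}=[q_\ell+d_\ell a(i_\ell)]_+$.

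Write $\theta_\ell=\theta(i_\ell)$ and $\Psi_\ell=\theta_\ell\cdot(B-q_\ell)$. Direct expansion gives

$$\bar\lambda(i_\ell)d_\ell+\ln\bar r(i_\ell,i_{\ell+1})=\Psi_\ell-\Psi_{\ell+1}-\kappa_\ell,\tag{14}$$

where

$$\kappa_\ell=\theta_\ell\cdot v_\ell+[\theta_{\ell+1}-\theta_\ell]_+\cdot q_{\ell+1}+[\theta_\ell-\theta_{\ell+1}]_+\cdot(B-q_{\ell+1})\ge0 .$$

Call an execution *exact* if all $\kappa_\ell$ vanish. Writing components as superscripts, exactness means three things:

- $q$ moves with velocity $a(i)$ in mode $i$;
- $q^k=0$ at every transition where $\theta^k$ rises;
- $q^k=B_k$ at every transition where $\theta^k$ falls.

We now build a graph that has an infinite exact execution if and only if the machine is immortal.

*Step 2: rounds.* The graph is made of *rounds*. A round has one or two working modes with $\theta^3=1$, followed by a mode of type 3 with $\theta^3=2$. In an exact execution, every round after the first begins with $q^3=\beta$. Its working modes thus last $\beta$ in total, and its last mode lasts $1$.

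For $k=1,2$, let $Y_k=q^k/(\beta+1)$. A round in which type $k$ is active for time $s$ changes $Y_k$ by $s-1$. Each round carries integer *labels* $z_1,z_2$, and we write $Y_k=z_k+y_k$ at its start. For $c\in\mathcal A$, we use the following rounds.

| Round | Working types | Required label | New $z_k$ | New $y_k$ |
|---|---|---|---|---|
| Idle | $0$ | none | $z_k-1$ | $y_k$ |
| $\mathrm{Fill}_k$ | $k$ | none | $z_k+\beta-1$ | $y_k$ |
| $\mathrm{Pop}_k(c)$ | $0$, then $k$ | $z_k=0$ | $\beta-1-c$ | $c-\beta y_k$ |
| $\mathrm{Push}_k(c)$ | $k$, then $0$ | $z_k=H-c$ | $H-1$ | $(c-y_k)/\beta$ |

For the other index $k'=3-k$, the label drops by one and $y_{k'}$ is unchanged. The weight $\theta^k$ rises between the working modes of $\mathrm{Pop}_k$, falls between those of $\mathrm{Push}_k$, and changes nowhere else. Exactness therefore forces the first working mode to last

$$(\beta+1)y_k\ \text{ in }\mathrm{Pop}_k(c),\qquad(\beta+1)(c-y_k)/\beta\ \text{ in }\mathrm{Push}_k(c).\tag{15}$$

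These durations give the last column of the table.

*Step 3: reaching the required labels.* We use two blocks of $\beta$ rounds.

- $\mathrm{Fill}_{k'}$ followed by $\beta-1$ Idle rounds lowers $z_k$ by $\beta$.
- $\mathrm{Fill}_k$, $\mathrm{Fill}_{k'}$, then $\beta-3$ Idle rounds and a final $\mathrm{Fill}_k$ raises $z_k$ by $\beta$.

In both blocks, $z_k$ stays between its initial and final values. The label $z_{k'}$ returns to its initial value $z$ and stays in $[z-1,z+\beta-1]$.

Starting with both labels in $[2\beta,3\beta)$, perform a Pop or Push on index $k$ as follows. Use fewer than $\beta$ Idle rounds to give $z_k$ the required residue modulo $\beta$. Use blocks to bring it to the required value, and perform the round. Then use blocks to return first $z_k$, and next $z_{k'}$, to $[2\beta,3\beta)$. All labels stay in $[0,H-1]$, and only the Pop or Push round changes $y$.

*Step 4: the graph.* Include the scanned symbol in the control state, and regard the two half-tapes as stacks 1 and 2. An instruction then removes a specified symbol $c$ from a stack $k$, puts a symbol $c'$ on stack $k'$, and changes the control state.

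For each instruction, each $e,e'\in\mathcal A$ and each pair of initial labels in $[2\beta,3\beta)$, create a chain of new modes that performs

$$\mathrm{Pop}_k(c),\ \mathrm{Pop}_k(e),\ \mathrm{Push}_k(e),\ \mathrm{Pop}_{k'}(e'),\ \mathrm{Push}_{k'}(e'),\ \mathrm{Push}_{k'}(c').$$

Along the chain, $\theta^k$ takes the values $1,\frac32,2,1$ and $\theta^{k'}$ takes the values $1,2,\frac32,1$. The pairs involving $e$ and $e'$ leave $y$ unchanged.

Join the end of each chain to the start of every chain with matching control state and labels. Then repeatedly delete modes with no incoming or no outgoing transition. Deleted modes lie on no cycle, so every infinite walk has a tail that survives.

*Step 5: an immortal machine gives an exact execution.* Encode a stack $c_1c_2\dots$ by $y=\sum_{j\ge1}(-1)^{j-1}c_j\beta^{-j}$. The maps $y\mapsto(c-y)/\beta$ send $[0,1]$ into $[0,1-1/\beta]$. Applying them repeatedly shows that every code lies in $(0,1-1/\beta)$. Pop and Push act correctly on these codes.

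Follow an infinite computation, choosing $e$ and $e'$ as the true top symbols. The durations (15) lie in $(0,\beta)$, so all durations are positive. At the boundaries of rounds, $0<Y_k<H-1/(\beta+1)$. Inside a round, the turning values of $Y_k$ are $0$, $H$, or its final value plus $1/(\beta+1)$. Hence $0\le q\le B$ throughout, and we obtain an infinite exact execution with positive durations.

In particular, the machine is not immortal if Step 4 deletes every mode, and the algorithm then says so. If the machine is immortal, a tail of this execution is a signal in $\Lambda(B)$. By (14), $G_0(\tau,0)$ is bounded below over its events $\tau$. Nonzero solutions of (2) do not tend to zero, which proves b).

*Step 6: an exact execution gives an immortal machine.* For $y\in[0,1)$, put $\operatorname{top}(y)=\lceil\beta y\rceil$ and $\operatorname{rest}(y)=\lceil\beta y\rceil-\beta y\in[0,1)$. Decode $y$ as the stack $\operatorname{top}(y),\operatorname{top}(\operatorname{rest}(y)),\dots$, replacing any entry outside $\mathcal A$ by a fixed symbol of $\mathcal A$.

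Consider any chain after the first in an infinite exact execution. By (15), $0\le y_k\le\beta/(\beta+1)$ before every $\mathrm{Pop}_k$. The first two Pop rounds therefore force both $y_k$ and $c-\beta y_k$ into $[0,1)$. Thus $c=\operatorname{top}(y_k)$, and the new value is $\operatorname{rest}(y_k)$.

The third Pop round forces $y_{k'}\in[0,1)$. Hence $(c'-y_{k'})/\beta$ lies in $[0,1)$, with top $c'$ and rest $y_{k'}$. Every chain thus applies its instruction to the decoded configuration, and the machine is immortal.

*Step 7: proof of c).* If the machine is not immortal, there is no infinite exact execution. Executions of a fixed length with durations at most $D$ form a compact set. By a diagonal argument, there is $M$ such that no such execution with $M$ transitions is exact. Compactness then gives $\delta>0$ such that $\sum_{\ell<M}\kappa_\ell\ge\delta$ for all of them.

By (14), every $B$-feasible schedule with $L$ transitions and durations at most $D$ has $0$-gain at most $C'-\delta\lfloor L/M\rfloor$, where $C'$ does not depend on $L$. Fix $L$ for which this is at most $-1$. The $\lambda_0$-gain is then at most $-1+\lambda_0(L+1)(D+1)$, while $\bar\omega\le\lambda_0$. Condition ii) of Lemma 3.6 therefore holds for small $\lambda_0>0$. Condition i) holds for $\lambda_0\le3$, because only modes of type $0$ have $a\le0$. Lemma 3.6 gives c). ∎
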